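# Stability of the Umbrella Converse for Data Exchange: Applied to Shuffling, Computing, and Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The umbrella converse of Krishnan, Natarajan and Lalitha bounds the load of every data exchange problem with uncoded storage. We ask what a problem must look like if this bound is *nearly* tight. Group the bits into layers according to the set $S$ of nodes that store or demand them. For a layer on its own, the optimal long-packet load exceeds the umbrella bound by an explicit amount $\delta(S)$. We prove that every scheme for the whole problem, linear or not, exceeds the umbrella bound by at least $\sum_S\delta(S)/(16|S|^2)$. The coefficient does not depend on the number of nodes, and its quadratic order is optimal. Hence, when each bit involves a bounded number of nodes and packets are long, the bound is nearly tight exactly when serving the layers separately nearly attains it. We apply this to decentralized data shuffling and to distributed computing with few files. For random index coding problems with fixed numbers of demanding and storing clients per packet, we find how many long packets make the umbrella bound asymptotically tight. In a wide range below that threshold, the new converse beats the generalized independence number by a constant factor.

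## I. Introduction and Main Result

Let $K$ nodes, indexed by $[K]$, share a noiseless broadcast link. We use the model of [1].

**Definition 1.** A *data exchange problem* consists of a finite set $B$ of bits and, for each node $k$, a stored set $C_k\subset B$ and a demanded set $D_k\subset\big(\bigcup_j C_j\big)\setminus C_k$.

In a *scheme*, node $k$ broadcasts a function $X_k$ of $C_k$ and must recover $D_k$ from $C_k$ and $X=(X_1,\dots,X_K)$. The least possible total number of transmitted bits is $L^*$. If every bit is replaced by a packet of $\ell$ bits, we write $L^*_\ell$ for the optimum. The *long-packet load* is $\bar L\triangleq\inf_\ell L^*_\ell/\ell$, so $\bar L\le L^*$.

For a bit $b$, let $P_b$ be the set of nodes that demand it and $Q_b$ the set that store it. Bits that nobody demands can be fixed to zero and discarded. The *umbrella converse* [1, Theorem 1] is

$$L^*\ \ge\ U\triangleq\sum_{b\in B}u_b,\qquad u_b\triangleq\frac{|P_b|}{|P_b|+|Q_b|-1}.$$

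It also appears as [2, Lemma 1], and both proofs extend an induction from [3].

For centralized unicast problems, [1, Theorem 6] shows that equality holds only when a simple clique-covering scheme attains the bound. This leaves open whether a very different code could come arbitrarily close to $U$ as the network grows, on problems where the simple scheme does poorly.

Theorem 1 in Section I-A rules this out whenever each bit involves a bounded number of nodes, with or without a server and for arbitrary multicast demands. It adds to $U$ a correction term whose coefficient has the best possible order. We apply it to data shuffling (Section II) and distributed computing (Section III). Section IV compares it with the generalized independence number. The proof of Theorem 1 is in the appendices.

*Notations:* The symbol $\subset$ allows equality. For weights $w_b$ on bits, $w(A)\triangleq\sum_{b\in A}w_b$. We put $S_b\triangleq P_b\cup Q_b$ and $Y_k\triangleq C_k\cup D_k=\{b:k\in S_b\}$.

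### A. A Stable Converse for the Data Exchange Problem

For $S\subset[K]$ with $|S|\ge2$, the *layer* of $S$ is $B_S\triangleq\{b:S_b=S\}$, and its *order* is $|S|$. Each node of $S$ demands all the bits of $B_S$ that it does not store. A single layer is therefore a cooperative data exchange, or omniscience, problem. For nonempty $I\subset S$, let $d(S,I)\triangleq|\{b\in B_S:I\subset P_b\}|$. Define

$$\lambda(S)\triangleq\max_{\mathcal P}\frac1{|\mathcal P|-1}\sum_{I\in\mathcal P}d(S,I),\tag{1}$$

where $\mathcal P$ ranges over the partitions of $S$ into at least two blocks.

It is known that $\lambda(S)$ is the long-packet load of the layer $B_S$ alone. The optimal rate is given by a linear program [4], its value is (1) [5], and linear codes with packet splitting attain it [6]; see [7] for all three facts. Serving the layers separately thus gives

$$\bar L\le\Lambda\triangleq\sum_S\lambda(S).$$

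The partition into singletons has value $u(B_S)$ in (1). So the *local gap*

$$\delta(S)\triangleq\lambda(S)-u(B_S)$$

is nonnegative, and $\Lambda-U=\sum_S\delta(S)$. The partition $\{\{k\},S\setminus\{k\}\}$ gives

$$\lambda(S)\ge\max_{k\in S}d(S,\{k\}).\tag{2}$$

A scheme may combine bits of different layers, so $\Lambda$ is not a lower bound on the load. Our main result shows that a definite part of every local gap survives such coding.

**Theorem 1.** *Every data exchange problem satisfies*

$$U+\sum_S\frac{\delta(S)}{16|S|^2}\ \le\ \bar L\ \le\ U+\sum_S\delta(S).$$

*In particular, the left side is a lower bound on $L^*$.*

The upper bound was explained above, and the lower bound is proved in Appendix A. The idea is to track the excess of a code over the umbrella bound when only some of the bits are unknown. The usual induction controls this excess on the sets obtained by deleting nodes. We show that it is also controlled on *random unions of layers*, with no loss in $K$. From this we extract rates for each layer that nearly satisfy all of its cut-set constraints.

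**Corollary 1.** *Suppose $|S_b|\le m$ for all $b$. If $\bar L\le(1+\varepsilon)U$, then $\Lambda\le(1+16m^2\varepsilon)U$.*

The quadratic dependence cannot be improved, even for centralized unicast problems.

**Proposition 1.** *For every $m\ge3$ there is a problem whose nonempty layers all have order $m$ and for which*

$$L^*=\bar L=U+\sum_S\frac{\delta(S)}{(m-2)^2}>U.$$

*Proof.* Let $t=m-2$. Take nodes $0,1,\dots,t,1',\dots,t'$ and bits $b_1,\dots,b_t$. Bit $b_i$ is demanded by $i$ and stored at $0$, at $i'$, and at every node of $[t]\setminus\{i\}$. Node $0$ can broadcast the XOR of all the bits, so $L^*=\bar L=1$. Each bit is alone in its layer, which has $\lambda=1$ and umbrella weight $1/(t+1)$. Hence $L^*-U=1/(t+1)$ and $\sum_S\delta(S)=t^2/(t+1)$. ∎

**Remark 1.** The closest earlier result is [1, Theorem 6], which corresponds to the centralized unicast case of Corollary 1 with $\varepsilon=0$. Its proof compares $U$ with the generalized independence number. Section IV shows that this comparison cannot give stability uniformly in $K$.

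Our main tool, Lemma 1, strengthens Shearer's inequality. Its proof combines the uncrossing method of Balister and Bollobás [8] with an idea of Razborov [9], who bounded submodular complexity measures by induction over random Boolean functions. Stability of Shearer-type inequalities, with constants depending on the dimension and the cover, was studied in [10]. The factor 4 in Claim 2 comes from a known argument [9], [11].

## II. Decentralized Coded Data Shuffling

In the setting of [12], a data set of $n$ bits is split into $K$ equal batches, one per worker. Each worker stores its own batch and some further uncoded bits, at most $\mu n/K$ bits in all. The batches are then reassigned, and the workers must deliver them to one another. Let $L_K(\mu)$ be the optimal worst-case load, divided by $n$, for long data units.

Fix an integer $\mu\ge2$. Theorems 1 and 2 of [12] give

$$\frac{K-\mu}{(K-1)\mu}\ \le\ L_K(\mu)\ \le\ \frac1{\mu-1}\qquad(K\ge\mu).$$

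The lower bound is recovered from the umbrella converse in [1]. It tends to $1/\mu$, which is also the limiting optimum under uncoded storage when a master transmits [13]. These bounds do not decide whether the cost of removing the master vanishes in large systems. We show that it does not, and that its relative size is $\Theta(1/\mu)$.

**Theorem 2.** *Under uncoded storage, for each fixed integer $\mu\ge2$,*

$$\liminf_{K\to\infty}L_K(\mu)\ \ge\ \frac1\mu\left(1+\frac{\mu-1}{16(\mu+1)^2}\right).$$

*Proof.* Fix the storage. Let $\gamma$ be a permutation of $[K]$ consisting of one cycle, and let worker $k$ demand the batch of $\gamma(k)$. Write $w_j=1/(16(j+1)^2)$.

**Applying Theorem 1.** A bit is always stored by the current owner of its batch. So worker $k$ can demand a bit of $B_S$ only if both $k$ and $\gamma(k)$ lie in $S$. Let $c(S)$ be the number of such $k$. By (2), $\lambda(S)\ge|B_S|/c(S)$ for every nonempty layer. Each demanded bit $b$ with $|Q_b|=j$ therefore contributes at least

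$$\frac{1-w_j}{j}+\frac{w_j}{c(S_b)}$$

to the lower bound of Theorem 1.

**Averaging over shuffles.** Choose the cycle $\gamma$ uniformly. A bit with owner $o$ and $|Q_b|=j$ is demanded with probability $(K-j)/(K-1)$. Condition on $\gamma(k)=o$, where $k\notin Q_b$. Merging $k$ with $o$ leaves a uniform cycle on $K-1$ points, of which $j$ come from $S_b$. Hence $c(S_b)$ has conditional mean $1+j(j-1)/(K-2)$. By Jensen's inequality, the worst-case load is at least $\sum_b\phi_K(|Q_b|)$, summed over all $n$ bits, where

$$\phi_K(j)=\frac{K-j}{K-1}\left(\frac{1-w_j}{j}+\frac{w_j}{1+j(j-1)/(K-2)}\right).$$

**Using the storage constraint.** For fixed $j$, $\phi_K(j)$ tends to

$$\phi(j)=\frac1j+\frac{j-1}{16j(j+1)^2}=\frac{15}{16j}+\frac1{16(j+1)}+\frac1{8(j+1)^2}.$$

Both $\phi_K(j)$ and $\phi(j)$ lie in $[0,2/j]$, so $\max_{j\le K}|\phi_K(j)-\phi(j)|\to0$. The function $\phi$ is convex and decreasing, and the average of $|Q_b|$ is at most $\mu$. Thus $L_K(\mu)\ge\phi(\mu)-o(1)$. ∎

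## III. Coded Distributed Computing

In the setting of [3], there are $N$ files and $W$ reduce functions, and each pair of a file and a function produces an intermediate value of $T$ bits. We consider the case in which every file is mapped at exactly $r$ nodes, with $2\le r<K$, and the functions are partitioned equally among the nodes. A node stores all values of the files it maps and demands the missing values of its own functions. The umbrella bound is

$$U=\frac1r\Big(1-\frac rK\Big)WNT,$$

and [3] attains it with $\binom Kr$ files.

The umbrella bound, normalized by $WNT$, does not depend on the number of files. In the related caching problem, the finite-length converses of [14] assume clique-cover delivery. Theorem 1 gives a penalty for having few files that holds for every shuffling code.

**Theorem 3.** *In the setting above, suppose $N\le\binom{K-r+y}{K-r}$ for a real number $y\in[0,r-1]$. Then*

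$$L^*\ \ge\ U\left(1+\frac{r-1-y}{16(y+1)(r+1)^2}\right).$$

*Proof.* Let $n_Q$ be the number of files mapped at the $r$-set $Q$, and let $\mathcal F_i=\{Q:n_Q\ge i\}$. Then $\sum_{i\ge1}|\mathcal F_i|=N$. Write $\nabla\mathcal F_i$ for the family of $(r+1)$-sets containing a member of $\mathcal F_i$. All nonempty layers have order $r+1$, so (2) gives

$$\Lambda\ge\frac{WT}K\sum_{|S|=r+1}\max_{k\in S}n_{S\setminus\{k\}}=\frac{WT}K\sum_{i\ge1}|\nabla\mathcal F_i|.$$

Lovász's form of the Kruskal–Katona theorem [15, Problem 13.31] states that $\binom xs$ sets of size $s$, with $x\ge s$ real, together contain at least $\binom x{s-1}=\frac s{x-s+1}\binom xs$ sets of size $s-1$. Apply it with $s=K-r$ to the complements of the members of a nonempty $\mathcal F_i$. Since $|\mathcal F_i|\le N$, we have $x\le s+y$, and so

$$|\nabla\mathcal F_i|\ge\frac{K-r}{y+1}|\mathcal F_i|.$$

Therefore $\Lambda\ge rU/(y+1)$, and Theorem 1 completes the proof. ∎

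For fixed $r$ and $y$, the binomial coefficient in Theorem 3 is $\Theta(K^y)$. So for fixed $r$, a load of $(1+o(1))U$ requires $N\ge K^{r-1-o(1)}$.

This exponent is optimal if nodes may map different numbers of files. Take one file for each $(r-1)$-subset of $\{2,\dots,K\}$, and map it at that subset and at node 1. Node 1 then attains $U$ by sending one XOR for each $r$-subset of the other nodes.

## IV. Relation to the Index Coding Lower Bound

Now take $K$ clients and a server $0$ that stores every bit. This is an index coding problem, and the set $S$ of every nonempty layer contains $0$. In (1), the block containing $0$ contributes nothing, and every other block contributes at most $\max_kd(S,\{k\})$. Thus (2) holds with equality.

### A. The generalized independence number

Given an ordering of the clients, count the bits $b$ for which the earliest client in $S_b$ belongs to $P_b$. By [1, Theorem 5], the generalized independence number $\alpha$ is the maximum of this count over all orderings. It is also shown in [1] that $U$ is the average of the count, so $U\le\alpha\le\bar L$.

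Entropy bounds stronger than $\alpha$ can be obtained from linear programs of exponential size [16]. We show that the explicit bound of Theorem 1 beats $\alpha$ on typical instances.

### B. Tightness for random problems

Fix $p,q\ge1$. For each of $n=n(K)\ge1$ bits, independently and uniformly choose $p$ clients that demand it and $q$ other clients that store it. Then $U=np/(p+q)$.

**Theorem 4.** *In this model, the following hold as $K\to\infty$.*

1. *$\bar L/U\to1$ in probability if and only if $n/K^{p+q}\to\infty$.*
2. *If $n/(K\log K)\to\infty$ and $n/K^{p+q}\to0$, then with probability tending to one,*

$$\alpha=(1+o(1))U\qquad\text{and}\qquad\bar L\ge\left(1+\frac q{16p(p+q+1)^2}-o(1)\right)U.$$

*Proof.* There are $M=\binom K{p+q}$ possible layers, all of order $p+q+1$. Let $Z$ be the fraction of bits that are alone in their layer, so that $\mathbb EZ=(1-1/M)^{n-1}$. A layer with one bit has $\delta=q/(p+q)$. By Theorem 1,

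$$\frac{\bar L}U\ge1+\frac{qZ}{16p(p+q+1)^2}.\tag{3}$$

If $n/M$ is bounded along a subsequence, then $\mathbb EZ$ stays bounded away from zero along it. Since $0\le Z\le1$, (3) prevents $\bar L/U$ from converging to 1 in probability.

Suppose instead that $n/M\to\infty$. For each possible layer and each client $k\in S$, the count $d(S,\{k\})$ is binomial, with mean $U/M$ and variance at most $n/M$. Bounding the largest deviation by the square root of the sum of the squared deviations gives

$$\mathbb E\lambda(S)\le U/M+\sqrt{(p+q)n/M}.$$

Hence $\mathbb E(\Lambda-U)\le\sqrt{(p+q)nM}=o(n)$. As $U\le\bar L\le\Lambda$, Markov's inequality proves part 1.

Under the assumptions of part 2, $\mathbb EZ\to1$, so (3) gives the bound on $\bar L$. For a fixed ordering, the count defining $\alpha$ is binomial with mean $U$. By Hoeffding's inequality, it exceeds $U+\sqrt{nK\ln K}$ with probability at most $K^{-2K}$. A union bound over the $K!$ orderings gives $\alpha\le U+o(n)$ with probability tending to one. ∎

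## V. Conclusion

The excess of the long-packet load over the umbrella converse equals the sum of the local gaps to within a factor $16m^2$, where $m$ is the largest number of nodes involved with one bit. This holds for any number of nodes, and no factor below $(m-2)^2$ is possible. We have not determined the best constant between these two values.

## Appendix A: Proof of Theorem 1

Replacing bits by $\ell$-bit packets multiplies $U$ and every $\delta(S)$ by $\ell$. It therefore suffices to prove the lower bound for $L^*$.

Let $B_{\le j}$ and $B_{<j}$ be the sets of bits with $|S_b|\le j$ and $|S_b|<j$. For $\theta\in[0,1]$, let $R_j(\theta)$ be the random set formed by $B_{<j}$ together with each layer of order $j$, taken independently with probability $\theta$. For a set function $f$, put

$$\partial f(A)\triangleq\sum_{k=1}^K\big(f(A)-f(A\setminus Y_k)\big).$$

The following lemma is proved in Appendix B.

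**Lemma 1.** *Let $f:2^B\to\mathbb R$ be submodular with $f(\emptyset)=0$. For every $m\ge1$, $A\subset B_{\le m}$ and $\theta\in[0,1]$,*

$$\partial f(A)+\sum_{j=1}^m\mathbb Ef\big(A\cap R_j(\theta)\big)\le(m+\theta)f(A).$$

**Step 1: The excess of a scheme.** Fix a scheme and let the bits be independent and uniform. Inside an entropy, a set of bits stands for the vector of its values. For $V,A\subset B$, define

$$\begin{aligned}g_V(A)&\triangleq H(X\mid V\setminus A)-H(X\mid V)\\&=|A\cap V|-H(A\cap V\mid X,V\setminus A)\\&=|A\cap V|-H(V\mid X)+H(V\setminus A\mid X).\end{aligned}\tag{4}$$

This function of $A$ depends only on $A\cap V$ and vanishes at $\emptyset$. It is nondecreasing by the first line and submodular by the third. Write

$$g\triangleq g_B,\qquad g_k\triangleq g_{C_k},\qquad e_k(A)\triangleq H(D_k\setminus A\mid X,C_k\setminus A).$$

Since $X_k$ is a function of $C_k$,

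$$g(A)=H(X\mid B\setminus A)\le\sum_kH(X_k\mid C_k\setminus A)=\sum_kI(X_k;A\cap C_k\mid C_k\setminus A)\le\sum_kg_k(A).\tag{5}$$

Decodability gives $H(Y_k\mid X)=H(C_k\mid X)$. The third line of (4) then yields

$$g_{Y_k}(A)=g_k(A)+|A\cap D_k|+e_k(A).\tag{6}$$

For $E\subset A$ we have

$$g(A)-g(A\setminus E)=I(X;E\mid B\setminus A)=|E|-H(E\mid X,B\setminus A).\tag{7}$$

Take $E=A\cap Y_k$ and compare with the second line of (4). As conditioning reduces entropy,

$$g(A)-g(A\setminus Y_k)\ge g_{Y_k}(A).\tag{8}$$

Define the *excess* $f(A)\triangleq g(A)-u(A)$. It is submodular, $f(\emptyset)=0$, and $f(B)=H(X)-U$. From $|S_b|u_b=u_b+|P_b|$ we get

$$\sum_ku(A\cap Y_k)=u(A)+\sum_k|A\cap D_k|.$$

Combining this identity with (8), (6) and (5) gives

$$\partial f(A)\ \ge\ \sum_k\big(g_k(A)+e_k(A)\big)-u(A)\ \ge\ f(A).\tag{9}$$

It follows that $f\ge0$, by the induction underlying [1]–[3]. Indeed, a nonempty $A$ meets $t\ge2$ of the sets $Y_k$. If $f$ is nonnegative on the proper subsets of $A$, then $\partial f(A)\le tf(A)$, and (9) gives $(t-1)f(A)\ge0$.

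**Step 2: Assigning rates to the nodes.** We use the polymatroid sum theorem [17, Theorem 44.6]. It states that if $h_1,\dots,h_K$ are nondecreasing submodular functions vanishing at $\emptyset$, then every nonnegative vector $w$ with $w(A)\le\sum_kh_k(A)$ for all $A$ is a sum of nonnegative vectors $w_k$ with $w_k(A)\le h_k(A)$ for all $A$.

We have $u(A)\le g(A)\le\sum_kg_k(A)$. So there are nonnegative weight vectors $r_1,\dots,r_K$ on $B$ with

$$\sum_kr_k=u,\qquad r_k(A)\le g_k(A)\quad\text{for all }A.$$

In particular, $r_k$ vanishes outside $C_k$. Define

$$\sigma_k(A)\triangleq g_k(A)-r_k(A)+e_k(A)\ \ge0.$$

By (6), $\sigma_k(A)=g_{Y_k}(A)-|A\cap D_k|-r_k(A)$, so $\sigma_k$ is submodular. By (9),

$$\sum_k\sigma_k(A)\le\partial f(A).\tag{10}$$

**Step 3: The layers of one order.** Let $G_j\triangleq\sum_{|S|=j}\delta(S)$, with $G_j=0$ for $j=1$ and for $j>K$.

**Claim 1.** *For $2\le j\le K$, there are sets $N_1,\dots,N_K$, each the union of $B_{<j}$ and some layers of order $j$, such that $G_j\le2\sum_k\sigma_k(N_k)$.*

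*Proof.* For $|S|=j$, define the largest violation of a cut-set constraint,

$$\epsilon(S)\triangleq\max_{\emptyset\ne I\subset S}\Big(d(S,I)-\sum_{k\in S\setminus I}r_k(B_S)\Big),$$

and let $I_S$ attain it. The choice $I=S$ shows that $\epsilon(S)\ge0$. Note that $\sum_{k\in S}r_k(B_S)=u(B_S)$. So for a partition $\mathcal P$ of $S$ into $t\ge2$ blocks,

$$\sum_{I\in\mathcal P}d(S,I)\le t\,\epsilon(S)+(t-1)u(B_S).$$

Hence $\delta(S)\le2\epsilon(S)$.

Now set

$$E\triangleq\{b:|S_b|=j,\ I_{S_b}\subset P_b\},\qquad A\triangleq B_{<j}\cup E,\qquad N_k\triangleq B_{<j}\cup\bigcup_{|S|=j,\ k\in S\setminus I_S}B_S.$$

If node $k$ stores $b\in E$, then $k\in S_b\setminus I_{S_b}$. Thus $A\cap C_k\subset N_k$. This gives both $g_k(A)\le g_k(N_k)$ and $C_k\setminus N_k\subset B\setminus A$. Also, each $b\in E$ lies in $D_k\setminus N_k$ for every $k\in I_{S_b}$. Therefore

$$H(E\mid X,B\setminus A)\le\sum_kH(D_k\setminus N_k\mid X,B\setminus A)\le\sum_ke_k(N_k).$$

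Using $f(B_{<j})\ge0$, then (7), then (5), we obtain

$$\begin{aligned}|E|+u(B_{<j})&\le|E|+g(B_{<j})=g(A)+H(E\mid X,B\setminus A)\\&\le\sum_k\big(g_k(N_k)+e_k(N_k)\big)=\sum_k\sigma_k(N_k)+\sum_kr_k(N_k).\end{aligned}$$

Finally,

$$|E|=\sum_{|S|=j}d(S,I_S),\qquad\sum_kr_k(N_k)=u(B_{<j})+\sum_{|S|=j}\ \sum_{k\in S\setminus I_S}r_k(B_S).$$

Substituting gives $\sum_{|S|=j}\epsilon(S)\le\sum_k\sigma_k(N_k)$, which proves the claim. ∎

The sets $N_k$ vary with $k$, so (10) does not yet apply. We replace them all by the same random set $R_j\triangleq R_j(1/2)$.

**Claim 2.** *For every $j\ge1$, $G_j\le8\,\mathbb E\,\partial f(R_j)$.*

*Proof.* Since $\partial f\ge0$, we may assume $2\le j\le K$. Fix $k$. For a family $\mathcal Z$ of $j$-subsets of $[K]$, let

$$s(\mathcal Z)=\sigma_k\Big(B_{<j}\cup\bigcup_{S\in\mathcal Z}B_S\Big).$$

The function $s$ is nonnegative and submodular. Its value on the union or intersection of two families is therefore at most the sum of its values on them.

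Let $\mathcal N$ be the family defining $N_k$. Let $\mathcal Z$ be a uniformly random family, with complement $\mathcal Z^c$. Then

$$\mathcal N=\big(\mathcal Z\cup(\mathcal Z\,\triangle\,\mathcal N)\big)\cap\big(\mathcal Z^c\cup(\mathcal Z^c\,\triangle\,\mathcal N)\big),$$

and each of the four families on the right is uniformly distributed. Hence $\sigma_k(N_k)\le4\,\mathbb E\sigma_k(R_j)$. Sum over $k$ and apply Claim 1 and (10). ∎

**Step 4: Summing over the orders.** Put $\rho_j=\mathbb Ef(R_j)$ and $\beta_j=f(B_{\le j})\ge0$. Apply Lemma 1 with $\theta=0$ and $m=j$ to each realization of $R_j$. Since $R_j\cap R_i(0)=B_{<i}$ for $i\le j$, Claim 2 gives

$$\frac{G_j}8\le j\rho_j-\sum_{i=1}^{j-1}\beta_i.\tag{11}$$

Next apply Lemma 1 with $\theta=1/2$ and $A=B_{\le m}$. By (9), $\partial f(B_{\le m})\ge\beta_m$, so

$$\tau_m\triangleq\sum_{j=1}^m\rho_j\le\Big(m-\frac12\Big)\beta_m\le m\beta_m.\tag{12}$$

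Take an integer $J\ge K$. Summation by parts and (12) give

$$\sum_{j=1}^J\frac{\rho_j}j=\frac{\tau_J}J+\sum_{m=1}^{J-1}\frac{\tau_m}{m(m+1)}\le\beta_J+\sum_{m=1}^{J-1}\frac{\beta_m}{m+1}.$$

Since $1/j^2\ge1/j-1/(j+1)$, we also have

$$\sum_{j=1}^J\frac1{j^2}\sum_{i=1}^{j-1}\beta_i\ge\sum_{i=1}^{J-1}\beta_i\Big(\frac1{i+1}-\frac1{J+1}\Big).$$

Divide (11) by $j^2$, sum over $j\le J$, and use these two estimates:

$$\frac18\sum_{j=2}^K\frac{G_j}{j^2}\le\beta_J+\frac1{J+1}\sum_{i=1}^{J-1}\beta_i.$$

We have $\beta_i=f(B)$ for all $i\ge K$, so the right side tends to $2f(B)$ as $J\to\infty$. Thus

$$\sum_S\frac{\delta(S)}{16|S|^2}\le f(B)=H(X)-U.$$

The load of the scheme is at least $H(X)$, which proves the theorem. ∎

## Appendix B: Proof of Lemma 1

We expose the nodes one at a time. Let $\xi(T)$, for $T\subset[K]$, be independent Bernoulli variables with mean $\theta$. For $0\le v\le K$ and $0\le j\le m$, define

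$$F_j^v\triangleq\{b\in A:|S_b\cap[v]|<j\}\ \cup\ \{b\in A:|S_b\cap[v]|=j,\ \xi(S_b\cap[v])=1\},$$

and put $F^v_{-1}=\emptyset$. For each $v$, these sets increase with $j$. Let

$$\Psi_v\triangleq\sum_{j=0}^m\mathbb Ef(F_j^v).$$

At $v=0$, the set $F_0^0$ is $A$ with probability $\theta$ and is empty otherwise, while $F_j^0=A$ for $j\ge1$. At $v=K$, we have $F_0^K=\emptyset$, and $F_j^K$ is distributed as $A\cap R_j(\theta)$ for $j\ge1$. Hence

$$\Psi_0=(m+\theta)f(A),\qquad\Psi_K=\sum_{j=1}^m\mathbb Ef\big(A\cap R_j(\theta)\big).$$

The lemma follows by summing over $v\in[K]$ once we show that

$$\Psi_v-\Psi_{v-1}\le f(A\setminus Y_v)-f(A).\tag{13}$$

Fix $v$, and write $F_j=F_j^{v-1}$ and $A'=A\setminus Y_v$. For $0\le j\le m$, let

$$F_j'\triangleq F_{j-1}\cup(F_j\cap A').$$

The sets $F_j$ and $A'\cup F_{j-1}$ have intersection $F_j'$ and union $A'\cup F_j$. By submodularity,

$$f(F_j')-f(F_j)\le f(A'\cup F_{j-1})-f(A'\cup F_j).$$

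Every $b\in A\cap Y_v$ has $|S_b\cap[v-1]|\le m-1$, so $A'\cup F_m=A$. Summing over $j$ therefore gives

$$\sum_{j=0}^mf(F_j')-\sum_{j=0}^mf(F_j)\le f(A')-f(A).\tag{14}$$

It remains to show that, for each fixed $j$, the set $F_j'$ has the same distribution as $F_j^v$. The joint distribution over different $j$ plays no role in $\Psi_v$.

Let $b\in A$ and $T=S_b\cap[v]$. If $v\notin T$, then $b\in F_j'$ exactly when $b\in F_j$. If $v\in T$, then $b\in F_j'$ exactly when $b\in F_{j-1}$. In both cases,

$$b\in F_j'\iff|T|<j,\quad\text{or}\quad|T|=j\ \text{ and }\ \xi(T\setminus\{v\})=1.$$

The map $T\mapsto T\setminus\{v\}$ is injective on the $j$-subsets of $[v]$. So the variables $\xi(T\setminus\{v\})$, indexed by these subsets, are independent Bernoulli variables with mean $\theta$. Thus $F_j'$ and $F_j^v$ have the same distribution, and taking expectations in (14) gives (13). ∎
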